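# Heraclius: minimax-optimal aggregation between classic and dimensional Byzantine failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the dimensional Byzantine resilience theorem of Xie, Koyejo and Gupta for synchronous stochastic gradient descent (SGD). Suppose that the coordinates can be cut into $K$ unknown segments, on each of which at most $q$ of the $m$ workers are faulty. Classic attacks have $K=1$, and every dimensional attack has $K\le d$. We give a polynomial-time aggregation rule whose mean squared error, for all $2q<m$, is at most a constant times
$$\frac{m}{(m-2q)^2}\,V+\frac{q}{m-2q}\,V_K .$$
Here $V$ is the trace of the gradient covariance and $V_K$ is the sum of its $K$ largest eigenvalues. We prove a matching lower bound for every $m,q,K$ and every spectrum. Given upper bounds on the variances, the rule adapts to $K$.

## 1 Introduction

In each round of synchronous SGD, a server receives an $m\times d$ matrix whose rows are the workers' gradients. A *classic* Byzantine attacker overwrites $q$ rows [1]. A *dimensional* attacker overwrites $q$ entries in each column, and so may damage every row. This second model, which covers faults in transmission, was studied by Xie, Koyejo and Gupta [2]. Their main theorems bound the mean squared errors of the $b$-trimmed mean (Trmean) and of their rule Phocas, for $b\ge q$, by
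$$\Delta_{\rm Trmean}=\frac{2(b+1)(m-q)}{(m-b-q)^2}V,\qquad \Delta_{\rm Phocas}=4V+6\Delta_{\rm Trmean}.$$

Later work went in two directions, each with a drawback.

- Coordinate-wise rules were analysed more finely [3, 4]. They survive dimensional attacks, but the attack costs them order $qV/m$.
- Spectral rules [5–9] reduce this cost to $q\lambda_1/m$, where $\lambda_1$ is the top eigenvalue of the covariance. However, they need a majority of intact rows, and one burst of errors per worker can break them.

We show that the cost of an attack is governed by how often the faulty set changes along the coordinates. Our contributions are as follows.

- We propose a rule, Heraclius, that replaces $V$ by $V_K$ in the cost of the attack (Theorem 1). It knows neither the segments nor the gradient distribution.
- Given variance bounds, a single rule tolerates every dimensional attack and pays only for the number of segments actually used (Theorem 2).
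- The bound is minimax optimal up to an absolute constant, all the way to the breakdown point (Theorem 3).

For $1\le q\le m/4$, the orders of the errors compare as follows.

| Rule | Mean squared error with $K$ segments |
|---|---|
| Phocas, as bounded in [2] | $V$ |
| Trmean [2, 4] | $qV/m$, even when $K=1$ |
| Spectral filters [8, 9] | $V/m+q\lambda_1/m$ if $K=1$; unbounded if $K\ge m/q$ |
| **Heraclius, and the lower bound** | $V/m+qV_K/m$ |

The gain over Trmean is of order $\min\{q,V/V_K\}$. For isotropic noise this is $\min\{q,d/K\}$.

## 2 Model

The goal is to minimize $F(x)=\mathbb E_z f(x;z)$, and we assume that a minimizer $x^*$ exists. At the iterate $x^t$, the workers compute i.i.d. vectors $v_1,\dots,v_m\in\mathbb R^d$ with mean $g=\nabla F(x^t)$ and covariance $\Sigma$. The server receives $\tilde v_1,\dots,\tilde v_m$ and sets
$$x^{t+1}=x^t-\gamma\,\mathrm{Aggr}(\tilde v_1,\dots,\tilde v_m).$$
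The attacker sees everything before choosing both the positions and the values of the faults. No moments beyond the second are assumed.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Put $V=\operatorname{tr}\Sigma$ and $V_K=\sum_{\ell\le K}\lambda_\ell$. Throughout, $2q<m$ and
$$\kappa=\frac q{m-2q},\qquad s=\min\Big\{q,\Big\lfloor\frac{m-2q}4\Big\rfloor\Big\},\qquad \Delta_K=\frac{mV}{(m-2q)^2}+\kappa V_K .$$
Matrix norms are spectral, and $C$ denotes absolute constants.

## 3 Byzantine resilience

A *segment* is a set of consecutive coordinates, and a *segmentation* is a partition of $[d]$ into segments. We write $v_I$ and $\Sigma_I$ for restrictions to a segment $I$. The common refinement $\mathcal P\wedge\mathcal Q$ of two segmentations has at most $|\mathcal P|+|\mathcal Q|$ segments.

**Definition 1 (Segment number).** A segment $I$ is *light* if $(\tilde v_i)_I\ne(v_i)_I$ for at most $q$ workers $i$. The *segment number* $K^*$ of a dimensional attack is the least size of a segmentation into light segments.

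An attack is dimensional exactly when every single coordinate is light. Hence $1\le K^*\le d$, and the classic attacks are those with $K^*=1$.

**Definition 2 (Resilience).** A rule is *$K$-segment $\Delta$-Byzantine resilient* if $\mathbb E\|\mathrm{Aggr}-g\|^2\le\Delta$ under every attack with $K^*\le K$.

The cases $K=1$ and $K=d$ are the classic and dimensional resilience of [2]. The next two propositions show that neither existing family of rules can reach $\Delta_K$. All proofs are in the appendix.

**Proposition 1.** Let $q\ge1$ and let $\Sigma$ be diagonal. In each case below, some distribution with covariance $\Sigma$ forces the stated error with no attack at all.

(a) Trmean and Phocas with $b\ge q$ have error at least $qV/(2m)$.

(b) Let $q\ge6\ln(2d)$. Consider any rule that, whenever the gradients are deterministic, returns $g$ under every dimensional attack. It has error at least $qV/(4m)$.

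**Proposition 2.** Let $q\ge1$ and $m/q\le K\le d$. A rule that outputs a convex combination of the received vectors is not $K$-segment $\Delta$-Byzantine resilient for any finite $\Delta$.

## 4 Segment-based aggregation

### 4.1 One segment

We need a classic rule to run on a single segment. The following one works for all $2q<m$ without knowing the scale of the noise.

**Definition 3 (Segment estimate).** Let $n=m-q-s$ and $y_i=(\tilde v_i)_I$. Consider the nonnegative $m\times m$ matrices $W$ with
$$\sum_{l,i}W_{li}=1,\qquad nW_{li}\le\sum_{i'}W_{li'}\quad\text{for all }l,i .$$
Choose one that minimizes, within a factor 2, the norm of
$$\Gamma(W)=\sum_{l,i}W_{li}(y_i-y_l)(y_i-y_l)^\top .$$
The segment estimate is $h^I=\sum_{l,i}W_{li}\,y_i$. For a segmentation $\mathcal P$, let $h^{\mathcal P}\in\mathbb R^d$ be the concatenation of the $h^I$, $I\in\mathcal P$.

### 4.2 Beyond one segment

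The estimate $h^I$ may be arbitrarily wrong if $I$ is not light, and the server cannot tell which segments are light. However, every subsegment of a light segment is light. So we select a segmentation whose estimate changes little under refinement, following the principle of Goldenshluger and Lepski [10].

**Definition 4 (Heraclius).** Put
$$\operatorname{score}(\mathcal P)=\max_{\mathcal I\text{ refines }\mathcal P}\ \frac{\|h^{\mathcal P}-h^{\mathcal I}\|^2}{K+|\mathcal I|}.$$
Among segmentations with at most $2K$ segments, let $\hat{\mathcal P}$ minimize the score within a factor 2. The output is $\mathrm{Heraclius}_K=h^{\hat{\mathcal P}}$.

The rule is named after the emperor who followed Phocas. Its only parameters are $q$ and $K$.

**Theorem 1 (Bounded variance).** For all $2q<m$, all $K\in[d]$ and every attack with $K^*\le K$,
$$\mathbb E\|\mathrm{Heraclius}_K-g\|^2\le C\Delta_K .$$

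We always have $\Delta_K\le\frac{3q+1}{m-2q}V\le\frac32\Delta_{\rm Trmean}$. So the case $K=d$ recovers the guarantees of [2] up to a constant factor.

A *burst* is a maximal run of consecutive Byzantine entries in one row. The next bound depends on the number of bursts and not on their lengths.

**Corollary 1 (Bursts).** Suppose that each column has at most $q\le m/5$ Byzantine entries and that there are at most $B$ bursts. With parameters $2q$ and $K=\min\{d,1+\lfloor B/(q+1)\rfloor\}$, Heraclius has error at most
$$\frac Cm\Big(V+\min\{qV,\ (q+B)\lambda_1\}\Big).$$

For example, let $\Sigma=\mathrm{Id}$ and $q=m/5$, and let each worker suffer one burst. The error is $O(d/m+1)$. By Propositions 1 and 2, the worst-case error of Trmean and Phocas is $\Omega(d)$, and that of spectral filters is unbounded.

### 4.3 An unknown number of segments

Proposition 1(b) shows that a rule knowing neither $K$ nor the noise level cannot in general improve on $qV/m$. Knowing the noise level is enough.

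**Theorem 2 (Adaptation).** Suppose the server knows numbers $\bar V_1\le\dots\le\bar V_d=\bar V$ with $V_K\le\bar V_K$ for all $K$. There is a polynomial-time rule such that, under every dimensional attack,
$$\mathbb E\|\mathrm{Aggr}-g\|^2\le C\Big(\frac{m\bar V}{(m-2q)^2}+\frac q{m-2q}\,\mathbb E\,\bar V_{K^*}\Big).$$

Bounds $\lambda_1\le\bar\lambda$ and $V\le\bar V$ suffice, since one can take $\bar V_K=\min\{K\bar\lambda,\bar V\}$. Theorem 2 places no restriction on the attack beyond that of [2].

### 4.4 Lower bounds

**Theorem 3 (Optimality).** Fix $2q<m$, $K\in[d]$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For every rule, even one that knows $\Sigma$, there are a distribution with covariance $\Sigma$ and an attack with $K^*\le K$ such that
$$\mathbb E\|\mathrm{Aggr}-g\|^2\ge\Delta_K/9 .$$

The attack in the proof uses fixed cut points, so not knowing the cut points costs only a constant factor. This fails for arbitrary groups of coordinates.

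**Proposition 3.** Let $d=K^2$ and $q\ge6\ln(4K)$. Allow the attacker to split $[d]$ into $K$ arbitrary sets and to corrupt $q$ workers on each. Then every rule has error at least $K^2q^2/(32m^2)$ for some distribution with $\Sigma\preceq\mathrm{Id}$.

For $q=m/4$ and $K\le m$, this is of order $K^2$, whereas Theorem 1 gives order $K$ for segments.

### 4.5 Convergence analysis

**Corollary 2.** Let $F$ be $L$-smooth and $\gamma\le1/L$. Suppose that $K^*\le K$ and $\Delta_K\le\Delta$ in every round. Then SGD with $\mathrm{Heraclius}_K$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{2\,(F(x^0)-F(x^*))}{\gamma T}+C\Delta .$$
If $F$ is also $\mu$-strongly convex, then
$$\mathbb EF(x^T)-F(x^*)\le(1-\gamma\mu)^T\big(F(x^0)-F(x^*)\big)+\frac{C\Delta}{2\mu}.$$

The segments and the faulty workers may change in every round.

### 4.6 Time complexity

There are $O(d^2)$ segments, and each $h^I$ comes from a semidefinite program with $m^2$ variables. Let $\theta=\min_W\operatorname{tr}\Gamma(W)$. This is the least mean squared distance from a point $y_l$ to its $n$ nearest points, so it is found by sorting. Since $\Gamma(W)$ has rank at most $m$, the optimum of the program lies in $[\theta/m,\theta]$. A 2-approximation therefore takes polynomial time.

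To select $\hat{\mathcal P}$, let $D_t(P)$ be the maximum of $\sum_I\big(\|(h^P)_I-h^I\|^2-t\big)$ over partitions of the segment $P$ into segments $I$. This is a longest-path problem in an acyclic graph. We have
$$\operatorname{score}(\mathcal P)\le t\iff\sum_{P\in\mathcal P}D_t(P)\le Kt .$$
Finding such a $\mathcal P$ is a shortest-path problem with at most $2K$ edges.

Finally, a bottleneck-path computation gives
$$\delta=\min_{|\mathcal P|\le2K}\ \max_{I\subseteq P\in\mathcal P}\|(h^P)_I-h^I\|^2 .$$
The least score lies in $[\delta/(2d),\delta]$, so $O(\log d)$ doublings of $t$ give a 2-approximation.

## 5 Related work

**Coordinate-wise rules.** Besides [2], the trimmed mean was analysed by Yin et al. [3]. Allouah et al. [4] bound its squared distance from the honest mean by $6\kappa(1+\kappa)$ times the honest empirical variance. They also show that no rule achieves a factor below $\kappa$.

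**Spectral rules.** For $K=1$ and small $q/m$, the rate $V/m+q\lambda_1/m$ is due to Lugosi and Mendelson [7]. Diakonikolas, Kane and Pensia [8] attain it in polynomial time, building on [5, 6]. Zhu et al. [9] apply such estimators to Byzantine learning, and suggest splitting the coordinates into groups to save time. For sufficiently many samples, Chen, Sridharan and Steurer [11] attain the term $\kappa\lambda_1$ for all $2q<m$. These guarantees all assume a majority of intact rows. Treating each damaged row as faulty is guaranteed to work in our model only when $2qK<m$.

**Cellwise and blockwise outliers.** Liu et al. [12] study mean estimation under coordinate-level corruption. Daisomont, Centofanti and Hubert [13] consider blockwise outliers in principal component analysis, with given blocks.

Relative to this work, the two endpoint rates were known for small $q/m$. To our knowledge, the following are new:

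- the minimax rate for intermediate $K$, expressed through $V_K$;
- a polynomial-time rule attaining it when the cut points are adversarial and unknown;
- adaptation to $K^*$, and the gap between segments and arbitrary groups.

Several of our tools are borrowed. Definition 3 is a spectral version of the Krum score [1] combined with neighbour averaging [4]. Lemma 1 uses the overlap argument of [11]. Lemma 3 follows the duality and truncation scheme of [7, 8], with Gaussian rounding as in Depersin and Lecué [14]. Both selection steps are of Goldenshluger–Lepski type [10].

## 6 Conclusion

We have determined the optimal aggregation error, up to an absolute constant, across the range from classic to dimensional Byzantine attacks. The result is theoretical: our constants are large, the rule is far slower than Trmean, and we report no experiments. It remains open whether the same error can be reached in nearly linear time.

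## 7 Appendix

We use the following standard facts.

**(F1)** A binomial variable with integer mean has that mean as a median [17]. A binomial variable with mean $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

**(F2)** For a segmentation $\mathcal I$,
$$\sum_{I\in\mathcal I}\|\Sigma_I\|\le V_{|\mathcal I|}\le(1+|\mathcal I|/K)V_K .$$
The first inequality is Ky Fan's maximum principle, applied to the top eigenvectors of the $\Sigma_I$, which are orthonormal. The second holds because the eigenvalues are sorted.

**(F3)** Let $z_1,\dots,z_m$ be i.i.d. vectors. Let $\psi$ be 2-Lipschitz with $\psi(0)=0$ and $|\psi|\le1$, and put
$$Y=\sup_{\|u\|\le1}\Big|\sum_i\big(\psi(\langle u,z_i\rangle)-\mathbb E\psi(\langle u,z_i\rangle)\big)\Big| .$$
Symmetrization and contraction [15] give $\mathbb EY\le8\sqrt{m\,\mathbb E\|z_1\|^2}$. If each of these sums has variance at most $\sigma^2$, Bousquet's inequality [16] gives
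$$\Pr\big(Y>2\mathbb EY+\sqrt{2\sigma^2t}+3t\big)\le e^{-t}.$$

Write $e_i=v_i-g$, and from Section 7.2 on let $b=q+s$. Then $b\le2q$ and $m-2b\ge(m-2q)/2$. Considering the two possible values of $s$ also gives the last of the following bounds:
$$\frac b{m-2b}\le4\kappa,\qquad\frac sm\le\kappa,\qquad\frac\kappa{s+1}\le\frac{2m}{(m-2q)^2}.\tag{1}$$

### 7.1 Limits of existing rules

**Proof of Proposition 1.** Take independent coordinates, the $j$th being a Bernoulli($p$) variable multiplied by $\sqrt{\lambda_j/(p(1-p))}$. The covariance is $\Sigma$, and $g_j^2\ge p\lambda_j$.

(a) Let $p=q/m$. By (F1), each column has at most $q$ nonzero entries with probability at least $1/2$. Both rules then output 0 in that column.

(b) Let $p=q/(2m)$. By (F1) and a union bound, with probability at least $1/2$ every column has at most $q$ nonzero entries. Such a matrix is a dimensional attack on zero gradients, so the rule outputs 0. ∎

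**Proof of Proposition 2.** Let all gradients be zero, and split the workers into at most $K$ groups of size at most $q$. Write a value $M$ in coordinate $j$ of every worker in group $j$. Then $K^*\le K$. The coordinates of every received vector sum to $M$, and so do those of the output. Let $M\to\infty$. ∎

### 7.2 One segment

**Lemma 1.** Let $S$ be a set of $n$ workers. Let $\bar y_S$ and $\mathrm{Cov}_S$ be the empirical mean and covariance of $(y_i)_{i\in S}$. Then
$$\|h^I-\bar y_S\|\le3\sqrt{4\kappa\|\mathrm{Cov}_S\|}.$$

*Proof.* The matrix equal to $n^{-2}$ on $S\times S$ and to 0 elsewhere is feasible, and its $\Gamma$ is $2\,\mathrm{Cov}_S$. So the chosen $W$ has $\|\Gamma(W)\|\le4\|\mathrm{Cov}_S\|$.

Put $\pi_l=\sum_iW_{li}$. When $\pi_l>0$, put $p^l_i=W_{li}/\pi_l\le1/n$. The total variation distance between $p^l$ and the uniform law on $S$ is $\epsilon=\sum_{i\notin S}p^l_i\le b/n$. Hence both laws can be written as $(1-\epsilon)\nu+\epsilon\nu'$ with a common $\nu$. By (1), $\epsilon/(1-\epsilon)\le b/(m-2b)\le4\kappa$.

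Fix a unit vector $u$ and consider the variable $\langle u,y_i\rangle$. If its means under $\nu$ and $\nu'$ differ by $\delta$, then its variance under the mixture is at least $\epsilon(1-\epsilon)\delta^2$. Its mean under the mixture is $\epsilon|\delta|$ away from its mean under $\nu$. This distance is therefore at most $\sqrt{4\kappa}$ standard deviations.

Apply this to both laws, and bound the variance under $p^l$ by the second moment about $y_l$:
$$\Big|\Big\langle u,\sum_ip^l_iy_i-\bar y_S\Big\rangle\Big|\le\sqrt{4\kappa}\,\Big[\Big(\sum_ip_i^l\langle u,y_i-y_l\rangle^2\Big)^{1/2}+\|\mathrm{Cov}_S\|^{1/2}\Big].$$
Average with the weights $\pi_l$. By Jensen's inequality, the first term in the bracket averages to at most $\|\Gamma(W)\|^{1/2}\le2\|\mathrm{Cov}_S\|^{1/2}$. ∎

**Lemma 2.** Let $I$ be light, and let $G\subseteq[m]$ have $|G|\ge m-s$. Put
$$\xi_I=\frac1m\sum_{i\in G}(e_i)_I,\qquad A_I=\frac1m\sum_{i\in G}(e_i)_I(e_i)_I^\top .$$
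Then $\|h^I-g_I\|^2\le8\|\xi_I\|^2+312\,\kappa\|A_I\|$.

*Proof.* Choose $S\subseteq G$ consisting of $n$ workers that are correct on $I$. Since $n>m/2$, we have $\mathrm{Cov}_S\preceq2A_I$. Since $|G\setminus S|\le b$, Cauchy–Schwarz gives
$$\Big\|\sum_{i\in G\setminus S}(e_i)_I\Big\|\le\sqrt{bm\|A_I\|}.$$
Hence $\|\bar y_S-g_I\|\le2\|\xi_I\|+2\sqrt{4\kappa\|A_I\|}$. Add the bound of Lemma 1 and square, using $(3\sqrt2+2)^2<39$. ∎

### 7.3 All light segmentations at once

The selection step needs a bound that holds for all segmentations simultaneously. We obtain one by deleting $s$ rows on each of $K$ fixed segments. The deletion is part of the analysis only.

**Lemma 3.** Let $a=10^6$ and $s\ge1$. Let $z_1,\dots,z_m$ be i.i.d. and centered, with covariance at most $\mathrm{Id}$ and $\mathbb E\|z_1\|^2\le2s$. With probability at least $1-2e^{-s/100}$, there is a set $G$ with $|G|\ge m-s$ and
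$$\frac1m\sum_{i\in G}z_iz_i^\top\preceq a\,\mathrm{Id},\qquad\Big\|\frac1m\sum_{i\in G}z_i\Big\|^2\le\frac{9as}m .$$

*Proof.* Let $\tau^2=am/s$ and $\phi(t)=\max\{-1,\min\{1,t\}\}$. Apply (F3) to the vectors $z_i/\tau$, with $\psi=\phi$ and with $\psi=\phi^2$. In both cases $\mathbb EY\le12s/\sqrt a$, and we may take $\sigma^2=s/a$. With $t=s/100$, both suprema are at most $s/16$ with probability at least $1-2e^{-s/100}$. We work on this event.

*Second moments.* For $\|u\|\le1$ we have $\sum_i\phi^2(\langle u,z_i\rangle/\tau)\le s/16+s/a\le s/8$. By scaling, every $u$ satisfies
$$\sum_i\min\{\langle u,z_i\rangle^2/\tau^2,1\}\le(1+\|u\|^2)\,s/8 .$$
Let $M\succeq0$ have trace 1, and average this inequality over $u\sim N(0,M)$. For a standard normal $\omega$ and $\alpha\ge0$,
$$\mathbb E\min\{\alpha\omega^2,1\}\ge\min\{\alpha,1\}\,\mathbb E\min\{\omega^2,1\}\ge\tfrac12\min\{\alpha,1\}.$$
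It follows that $\sum_i\min\{z_i^\top Mz_i/\tau^2,1\}\le s/2$. So the weights $w_i=\mathbf 1\{z_i^\top Mz_i\le\tau^2\}$ satisfy
$$\sum_i(1-w_i)\le s/2,\qquad\sum_iw_i\,z_i^\top Mz_i\le s\tau^2/2 .$$
The last sum is bilinear in $(w,M)$. By the minimax theorem, one vector $w\in[0,1]^m$ satisfies both inequalities for every $M$. Let $G=\{i:w_i\ge1/2\}$. Then $|G|\ge m-s$ and $\sum_{i\in G}z_iz_i^\top\preceq s\tau^2\,\mathrm{Id}=am\,\mathrm{Id}$.

*Mean.* Fix a unit vector $u$ and put $t_i=\langle u,z_i\rangle/\tau$. Since $|t-\phi(t)|\le t^2$ and $\mathbb Et_i=0$, we have $|\mathbb E\phi(t_i)|\le\tau^{-2}$. Therefore
$$\Big|\sum_{i\in G}t_i\Big|\le\Big|\sum_{i=1}^m\phi(t_i)\Big|+(m-|G|)+\sum_{i\in G}t_i^2\le\Big(\frac s{16}+\frac sa\Big)+s+s\le3s .$$
Multiplying by $\tau/m$ gives the second claim. ∎

Define
$$U_K=V_K+\frac V{s+1},\qquad Z_0=2\Big\|\frac1m\sum_ie_i\Big\|^2+\frac2{m^2}\sum_i\|e_i\|^2 ,$$
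so that $\mathbb EZ_0=4V/m$.

**Lemma 4.** For each $K\in[d]$ there are a non-random segmentation $\mathcal R$ with $|\mathcal R|\le K$ and a variable $Z_K\ge0$ with the following properties. The variable $Z_K$ depends only on the correct gradients, and $\mathbb EZ_K\le2\kappa Ve^{-s/200}$. Under any attack, every refinement $\mathcal I$ of $\mathcal R$ into light segments satisfies
$$\|h^{\mathcal I}-g\|^2\le(1+|\mathcal I|/K)\,E_K,\qquad E_K=768a\,(\kappa U_K+Z_0+Z_K).\tag{2}$$

*Proof.* First let $s\ge1$ and $V>0$. Scan the coordinates from left to right, closing a segment as soon as its total variance exceeds $V/K$. Fewer than $K$ segments are closed in this way, so the resulting segmentation $\mathcal R$ has $|\mathcal R|\le K$. For $R\in\mathcal R$, the norm $\|\Sigma_R\|$ is at least the variance of the last coordinate of $R$. Hence $\operatorname{tr}\Sigma_R-\|\Sigma_R\|\le V/K$.

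Put $\eta=V/(sK)$ and $z_i=(\Sigma_R+\eta\,\mathrm{Id})^{-1/2}(e_i)_R$. The covariance of $z_i$ is at most $\mathrm{Id}$. Bounding its top eigenvalue by 1 and the others through the previous inequality gives
$$\mathbb E\|z_i\|^2\le1+\frac{V}{K\eta}=1+s\le2s .$$
Call $R$ *good* if the conclusion of Lemma 3 holds for these $z_i$, and *bad* otherwise.

*Good segments.* With the set $G$ from Lemma 3, and by (1),
$$A_R\preceq a(\Sigma_R+\eta\,\mathrm{Id}),\qquad\xi_R\xi_R^\top\preceq9a\kappa(\Sigma_R+\eta\,\mathrm{Id}).$$
These inequalities pass to principal submatrices. So by Lemma 2, every light $I\subseteq R$ satisfies
$$\|h^I-g_I\|^2\le384a\kappa\,(\|\Sigma_I\|+\eta).$$
By (F2) and $1/s\le2/(s+1)$, the segments of $\mathcal I$ inside good segments contribute at most $768a\kappa(1+|\mathcal I|/K)U_K$ in total.

*Bad segments.* Let $G_R$ omit one row with the largest $\|(e_i)_R\|$, and put
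$$Y_R=\frac1m\sum_{i\in G_R}\|(e_i)_R\|^2,\qquad Z_K=\kappa\sum_{R\text{ bad}}Y_R .$$
For $I\subseteq R$ with $R$ bad, apply Lemma 2 with $G=G_R$. Then $\sum_{I\subseteq R}\|A_I\|\le\operatorname{tr}A_R=Y_R$. In each coordinate, $\xi_I$ is the full sample mean minus one entry divided by $m$. So the $\|\xi_I\|^2$ sum to at most $Z_0$ over all bad segments. The total contribution is at most $8Z_0+312Z_K$, which proves (2).

Because the largest term was omitted,
$$Y_R^2\le\frac1{m^2}\sum_{i\ne i'}\|(e_i)_R\|^2\,\|(e_{i'})_R\|^2 .$$
By independence, $\mathbb EY_R^2\le(\operatorname{tr}\Sigma_R)^2$. Cauchy–Schwarz and Lemma 3 now give
$$\mathbb E\big[Y_R\mathbf 1\{R\text{ bad}\}\big]\le\sqrt2\,e^{-s/200}\operatorname{tr}\Sigma_R .$$
Summing over $R$ bounds $\mathbb EZ_K$.

If $s=0$ or $V=0$, take $\mathcal R=\{[d]\}$, declare its only segment bad, and use $G_R=[m]$. The same argument gives (2), with $\mathbb EZ_K=\kappa V$. ∎

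### 7.4 Heraclius

**Proof of Theorem 1.** Fix a realization with $K^*\le K$. Let $\mathcal Q$ be the common refinement of $\mathcal R$ and a segmentation into $K^*$ light segments. Then $|\mathcal Q|\le2K$, and (2) applies to $\mathcal Q$ and to each of its refinements $\mathcal I$. Since $|\mathcal Q|\le|\mathcal I|$,
$$\|h^{\mathcal Q}-h^{\mathcal I}\|^2\le4(1+|\mathcal I|/K)E_K .$$
Thus $\operatorname{score}(\mathcal Q)\le4E_K/K$, and so $\operatorname{score}(\hat{\mathcal P})\le8E_K/K$.

Now take $\mathcal I=\hat{\mathcal P}\wedge\mathcal Q$, which has at most $4K$ segments. It refines $\hat{\mathcal P}$, so $\|h^{\hat{\mathcal P}}-h^{\mathcal I}\|^2\le40E_K$. It also refines $\mathcal Q$, so $\|h^{\mathcal I}-g\|^2\le5E_K$. With $C_1=90\cdot768a$, we obtain
$$\|\mathrm{Heraclius}_K-g\|^2\le90E_K=C_1(\kappa U_K+Z_0+Z_K)\qquad\text{whenever }K^*\le K.\tag{3}$$
Take expectations, and use $e^{-s/200}\le C/(s+1)$ together with (1). ∎

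**Proof of Corollary 1.** Start a segment at a coordinate $j$. Extend it for as long as at most $q$ bursts begin inside it strictly after $j$. A worker that is faulty on this segment is either faulty at $j$ or owns one of those bursts. So there are at most $2q$ such workers.

If the next segment starts at $j'$, then at least $q+1$ bursts begin in $(j,j']$. These ranges are disjoint, so there are at most $K$ segments. Apply Theorem 1 with $2q$ in place of $q$, using $m-4q\ge m/5$ and $qV_K\le\min\{qV,(q+B)\lambda_1\}$. ∎

**Proof of Theorem 2.** We may assume $\bar V>0$, since otherwise Theorem 1 with $K=d$ applies. Put $\bar U_K=\bar V_K+\bar V/(s+1)$. Group the $K\in[d]$ by the value of $\lfloor\log_2\bar U_K\rfloor$, and let $\mathcal K$ contain the largest member of each group. Since $\bar U_d/\bar U_1\le s+2$, we have $|\mathcal K|\le2+\log_2(s+2)$.

Write $\hat g_K=\mathrm{Heraclius}_K$ and $\rho_K=\sqrt{C_1\kappa\bar U_K}$. The rule outputs $\hat g_{\hat K}$, where $\hat K\in\mathcal K$ minimizes
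$$J(K)=3\rho_K+\max_{K'\in\mathcal K,\ K'\ge K}\big(\|\hat g_K-\hat g_{K'}\|-2\rho_{K'}\big).$$
Taking $K'=K$ shows that $J(K)\ge\rho_K$.

Let $H^2=C_1\big(Z_0+\sum_{K\in\mathcal K}Z_K\big)$. Since $|\mathcal K|e^{-s/200}\le C/(s+1)$, Lemma 4 and (1) give $\mathbb EH^2\le CmV/(m-2q)^2$.

Let $K^\circ$ be the member of $\mathcal K$ in the group of $K^*$, and put $\rho=\rho_{K^\circ}$. Then $K^\circ\ge K^*$ and $\rho^2\le2C_1\kappa\bar U_{K^*}$. By (3), $\|\hat g_K-g\|\le\rho_K+H$ for all $K\in\mathcal K$ with $K\ge K^\circ$. As $\rho_K$ is nondecreasing, it follows that
$$J(\hat K)\le J(K^\circ)\le3\rho+2H .$$

- If $\hat K\ge K^\circ$, then $\|\hat g_{\hat K}-g\|\le\rho_{\hat K}+H\le3\rho+3H$.
- If $\hat K<K^\circ$, then $\|\hat g_{\hat K}-\hat g_{K^\circ}\|\le J(\hat K)+2\rho$, so $\|\hat g_{\hat K}-g\|\le6\rho+3H$.

Square, take expectations and apply (1). ∎

### 7.5 Lower bounds

**Proof of Theorem 3.** We give two constructions. In each, the mean is drawn at random, and the worst-case error is at least the average error.

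*The term $\kappa V_K$.* Assume $q\ge1$ and let $p=2q/m$. Take independent coordinates. For $j\le K$, coordinate $j$ is a Bernoulli($p$) variable multiplied by $\sigma_j\sqrt{\lambda_j/(p(1-p))}$. The signs $\sigma_j$ are uniform, independent and common to all workers. For $j>K$, coordinate $j$ is $N(0,\lambda_j)$. Given the signs, the covariance is $\Sigma$, and $g_j=\sigma_j\sqrt{2\kappa\lambda_j}$ for $j\le K$.

Suppose that column $j\le K$ has $N_j\le2q$ nonzero entries, which has probability at least $1/2$ by (F1). The attacker then negates a uniformly random subset of them. The size of the subset is $\lfloor N_j/2\rfloor$ or $\lceil N_j/2\rceil$, decided by a fair coin. Other columns are left alone. The segments $\{1\},\dots,\{K-1\},\{K,\dots,d\}$ are light.

The negated subset has the same law as its complement among the nonzero entries. So, given $N_j\le2q$, the received matrix is independent of $\sigma_j$. The error in coordinate $j$ is therefore at least $\frac12\cdot2\kappa\lambda_j$. Summing over $j\le K$ gives $\kappa V_K$.

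*The term $mV/(m-2q)^2$.* Let $r=m-2q$ and $p=r/m$. Draw $\theta\sim N(0,\Sigma/(pr))$, and set $v_i=\theta+\beta_i\omega_i$. Here $\beta_i\sim\mathrm{Bernoulli}(p)$ and $\omega_i\sim N(0,\Sigma/p)$, all independent. Given $\theta$, the mean is $\theta$ and the covariance is $\Sigma$.

With probability at least $1/2$ we have $\sum_i\beta_i\ge r$. On this event, the attacker does the following.

1. Let $S$ be the first $r$ indices with $\beta_i=1$.
2. Split the other $2q$ indices uniformly at random into halves $H$ and $H'$.
3. Draw $\theta'$ independently from the conditional law of $\theta$ given $\beta$ and $(v_i)_{i\in S}$.
4. Add $\theta'-\theta$ to every row in $H'$.

This is a classic attack. Given $\beta$ and $(v_i)_{i\in S}$, the vectors $\theta$ and $\theta'$ are i.i.d. Gaussian with covariance $\Sigma/(2pr)$. They are independent of the split and of $(\omega_i)_{i\notin S}$. Exchanging $(\theta,H)$ with $(\theta',H')$ therefore preserves the joint law, and it leaves the received matrix unchanged. Conditionally on the event,
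$$\mathbb E\|\mathrm{Aggr}-\theta\|^2=\mathbb E\|\mathrm{Aggr}-\theta'\|^2\ge\tfrac14\,\mathbb E\|\theta-\theta'\|^2=\frac V{4pr}.$$
The unconditional error is at least $mV/(8r^2)$.

The theorem follows from $\max\{X/8,Y\}\ge(X+Y)/9$. ∎

**Proof of Proposition 3.** Index the coordinates by $(j,k)\in[K]^2$, and let $p=q/(2m)$. With independent Bernoulli($p$) variables $\alpha_{ij}$ and $\beta_{ik}$, set
$$(v_i)_{jk}=\frac{p^2-(\alpha_{ij}-p)(\beta_{ik}-p)}{p(1-p)} .$$
The covariance is $\mathrm{Id}$, and the mean has $\|g\|\ge Kp$. An entry vanishes whenever $\alpha_{ij}=\beta_{ik}=0$.

By (F1), with probability at least $1/2$ all the $2K$ sums $\sum_i\alpha_{ij}$ and $\sum_i\beta_{ik}$ are at most $q$. On this event, the matrix with entries $(1-\alpha_{ij})(v_i)_{jk}$ can arise in two ways:

- from the $v_i$, by corrupting at most $q$ workers on each set $\{j\}\times[K]$;
- from zero gradients, by corrupting at most $q$ workers on each set $[K]\times\{k\}$.

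In the second case the attacker simulates $\alpha$ and $\beta$. The errors in the two cases sum to at least $\frac12\cdot\frac12\|g\|^2$. So one of them is at least $K^2p^2/8$. ∎

### 7.6 Convergence analysis

**Proof of Corollary 2.** As in [2], smoothness and $\gamma\le1/L$ give
$$F(x^{t+1})\le F(x^t)-\frac\gamma2\|\nabla F(x^t)\|^2+\frac\gamma2\|\mathrm{Aggr}-\nabla F(x^t)\|^2 .$$
Given the past, the last squared norm has expectation at most $C\Delta$ by Theorem 1. Summing over $t$ proves the first claim. For the second, insert $\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F(x^*))$ and unroll the recursion. ∎
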